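# Minimax Regret of Task Scheduling with Deadline and Throughput Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller runs tasks of $K$ types, one at a time, over a horizon $T$. Completion times and rewards have unknown distributions. Each task is interrupted at a time chosen from a finite set $\mathcal T$ with largest element $d$, and the schedule must meet a throughput constraint with Slater margin $\epsilon$. We determine the minimax regret under zero constraint violation, up to absolute constants, for every $\mathcal T$ and every horizon above a polynomial threshold. It is $\Theta(\sqrt{\kappa KT}/\epsilon)$, where $\kappa\in[1,d]$ is an explicit function of $\mathcal T$. A single deadline has $\kappa=d$, which improves the $O(d^2\sqrt{KT\log T})$ bound of Liu and Fang. Additional interruption times can make learning easier. With $L$ of them, the smallest $\kappa$ is of order $d^{1/(F_{L+2}-1)}$, where $F_L$ is the $L$-th Fibonacci number.**

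## I. Introduction

We study a controller that spends a time budget on tasks whose durations and rewards it must learn. An example is a base station that polls $K$ sensors over a shared channel. Each transmission takes a random time and is valuable only if it finishes before it is cut off. The station wants the largest total value by time $T$, and it must also deliver $\alpha$ packets per unit time.

Liu and Fang [1] formulated this problem (see also the journal version [2]). For one deadline $d$, their main result [1, Theorem 2] gives zero constraint violation and a regret bound with leading term $d^2\sqrt{KT\log T}$. It applies when $\log T$ is at least of order $d^2/\epsilon^2$. For $L$ interruption times they treat every type–time pair as an arm, so $K$ becomes $KL$. They prove no lower bound. This leaves open how much the deadline, the interruption times and the constraint really cost.

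Our contributions are the following:

- We give a policy with zero violation and regret $O(\sqrt{\kappa KT}/\epsilon)$. The bound has no logarithmic factor, depends on $d$ and $L$ only through $\kappa\le d$, and holds from a polynomial horizon on.
- We prove a matching lower bound for every finite set of interruption times.
- We find the best placement of $L$ interruption times, up to a constant factor. For $L=1,2,3,4,5$, the deadline enters the regret as $d^{1/2},d^{1/4},d^{1/8},d^{1/14},d^{1/24}$.

### A. Another motivating scenario

**Timeouts in cloud computing.** A platform may inspect a running job only at a few preset times, and may kill it at any inspection. Our results say where to put the inspections so that learning is cheapest. In particular, $O(\log\log d)$ inspections remove $d$ from the regret.

### B. Related work

**Budget-constrained bandits.** Bandits with knapsacks [3] model random resource consumption. Cayci, Eryilmaz and Srikant [4] added controlled restarts and used the fact that a late cutoff reveals the outcomes of earlier ones. They obtained instance-dependent logarithmic regret for finitely many cutoffs and $O(\sqrt{T\log T})$ regret for a continuum. Sharoff et al. [5] studied a related giving-up option. These models have no throughput constraint.

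**Learning-aided Lyapunov optimization.** After [1], the closest result is the $O(\sqrt{KT\log T})$ regret with zero violation of Cayci, Zheng and Eryilmaz [6], whose model has no interruptions. We take the tightened virtual queue from [1], [6], [7]. Rates of order $\sqrt T/\epsilon$ are known to be tight, up to logarithms, for the stricter requirement that the constraint hold in every episode [8]. Our lower bound needs only the expected cumulative constraint.

**Learning from censored feedback.** Exploring through the most informative plausible threshold appears in [9], [10]. Our estimator adds up estimates over short intervals, like the interval splitting of Han, Zhou and Weissman [10], who obtain $O(\sqrt T\log^3T)$ regret in auctions. Our confidence radius borrows from MOSS [11] the idea of calibrating each arm to its share of the horizon. Our randomization is a form of inverse-gap exploration [12]. The new ingredients are the quantity $\kappa$ and a counting argument that loses no logarithm while the Lagrange multiplier moves.

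## II. Problem formulation

A task of type (arm) $k\in[K]$ has completion time $X>0$ and reward $R\in[0,1]$. The pairs $(X,R)$ are independent across arms and i.i.d. across trials. The two coordinates may be correlated, and $X$ may be heavy-tailed.

The interruption times are $\mathcal T=\{t_1<\dots<t_L=d\}$ with $t_1\ge1$ and $d<\infty$. Put $t_0=0$ and $g_i=t_i-t_{i-1}$. The action $a=(k,t)\in[K]\times\mathcal T$ reveals
$$Y=\mathbf I\{X\le t\},\qquad Z=RY,\qquad S=\min\{X,t\}.$$
Denote their means by $y_a,z_a,\mu_a$, and let $s_a=E[S^2]$. As in [1], time is scaled so that $\mu_a\ge1$ for all $a$. The reward rate $r_a=z_a/\mu_a$ and the completion rate $c_a=y_a/\mu_a$ then satisfy $r_a\le c_a\le1$.

A policy $\pi$, possibly randomized, chooses actions $a_1,a_2,\dots$ up to trial $N=\min\{n:S_1+\dots+S_n>T\}$. For a throughput target $\alpha\ge0$, define
$$\mathrm{Vio}^\pi(T)=\alpha-\frac1TE\sum_{n\le N}Y_n,\qquad \mathrm{Regret}^\pi(T)=\mathrm{OPT}(T)-E\sum_{n\le N}Z_n .$$
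Here $\mathrm{OPT}(T)$ is the supremum of the expected reward over policies that know the distributions and have $\mathrm{Vio}\le0$.

The total time lies in $(T,T+d]$, so $E[N]\le T+d$. By optional stopping, we may replace $S_n,Y_n,Z_n$ by $\mu_{a_n},\mu_{a_n}c_{a_n},\mu_{a_n}r_{a_n}$ inside expected sums. We do this without further comment.

**Assumption 1 (Slater condition, as in [1]).** For a known $\epsilon>0$, some action has $y_a-\alpha\mu_a\ge\epsilon$.

We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$, and $\|\cdot\|_p$ for the $L^p$ norm.

## III. Structure of the optimal offline policy

Let $r_{\max}=\max_ar_a$, $c_{\max}=\max_ac_a$, $\bar r=r_{\max}+1/d$ and $\bar c=c_{\max}+1/d$. For a tightening $\delta\ge0$ and a multiplier $\lambda\ge0$, define
$$\Phi(a,\lambda)=r_a+\lambda(c_a-\alpha-\delta),\qquad D(\lambda)=\max_a\Phi(a,\lambda).$$

**Proposition 1 (Offline benchmark).** Let $\delta\le\epsilon\bar c/4$. Then $\alpha+\delta\le c_{\max}$, and $D$ has a minimizer $\lambda^*\le4\bar r/(\epsilon\bar c)$ with value $D^*\in[0,1]$. Moreover,
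$$\mathrm{OPT}(T)\le D^*(T+d)+\lambda^*(\delta T+d).$$

*Proof.* The Slater action has $c_a-\alpha\ge\epsilon/\mu_a\ge\epsilon\max\{c_a,1/d\}$. Hence $\alpha\le(1-\epsilon)c_{\max}$ and $\alpha\le c_{\max}-\epsilon/d$. Averaging gives $c_{\max}-\alpha\ge\epsilon\bar c/2$. Thus $D(\lambda)\ge\lambda\epsilon\bar c/4$, while $D(0)=r_{\max}$, and the first claims follow.

For a feasible policy, sum $z_a+\lambda^*y_a\le(D^*+\lambda^*(\alpha+\delta))\mu_a$ over its trials. Then take expectations and use $E\sum Y_n\ge\alpha T$. ∎

We now introduce the quantity that governs the regret:
$$\Pi_i(\theta)=\prod_{j=1}^i\frac1{1+\theta g_j},\qquad \kappa=\max_{0\le\theta\le1}\ \theta^2\sum_{i=1}^Lg_i\,\Pi_{i-1}(\theta).\tag{1}$$
Clearly $1\le t_1\le\kappa\le d$. The next proposition shows that $\kappa$ limits how variable the duration of a useful action can be. If the duration were more variable, an earlier interruption would do better.

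**Proposition 2 (Second moment of optimal actions).** If $a$ maximizes $\Phi(\cdot,\lambda)$ for some $\lambda\ge0$, then $\bar r^2s_a\le6\kappa\mu_a$.

*Proof.* Since $s_a\le d^2$, it suffices to show $r_{\max}^2s_a\le2\kappa\mu_a$ when $r_{\max}>0$. Let $a=(k,t_l)$ and $\theta=(r_a+\lambda c_a)/(1+\lambda)$. Optimality gives $\theta\in[r_{\max},1]$.

Put $u_i=E(S-t_i)^+$ for the action $a$, so $u_0=\mu_a$. For $1\le i<l$, comparison with $a'=(k,t_i)$ gives
$$(1+\lambda)\theta u_i\le z_a-z_{a'}+\lambda(y_a-y_{a'})\le(1+\lambda)\,\mathbb P(X>t_i).$$
Therefore $u_{i-1}-u_i\ge g_i\mathbb P(X>t_i)\ge\theta g_iu_i$, and so $u_i\le\mu_a\Pi_i(\theta)$. It follows that
$$s_a=2\int_0^{t_l}E(S-x)^+\,dx\le2\sum_{i\le l}g_iu_{i-1}\le\frac{2\kappa\mu_a}{\theta^2}.\qquad∎$$

## IV. Online Lyapunov-based policy

**Pilot phase.** Run each action $(k,d)$ exactly $n_0=\lceil32d^3\log T\rceil$ times. These trials reveal the outcomes of all earlier cutoffs. They therefore give empirical values $\tilde y_a,\tilde z_a,\tilde\mu_a,\tilde s_a$ for every action. Set
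$$\tilde r=\max_a\tilde z_a/\tilde\mu_a+1/d,\qquad\tilde c=\max_a\tilde y_a/\tilde\mu_a+1/d.$$
Guided by Proposition 2, *retain* $a$ if $\tilde r^2\tilde s_a\le2^{15}\kappa\tilde\mu_a$. If nothing is retained, act arbitrarily.

Partition the retained actions of each arm into *groups* $G$ according to $\tilde\mu_a\in[m_G,2m_G)$, where $m_G$ is an integer power of two. Let $w_G=1+\tilde r^2\max_{a\in G}\tilde s_a$. With an absolute constant $C_1$, set
$$\eta=\frac1\epsilon\sqrt{\frac{\kappa K}T},\quad\Lambda=\frac{2^{11}\tilde r}{\epsilon\tilde c},\quad V=\frac{\eta T}{\Lambda^2},\quad\delta=\frac{C_1\eta}\Lambda,\quad n_G=\frac{w_G}{(\epsilon\eta m_G)^2}.$$

**Estimation from censored data.** Only data collected after the pilot are used from here on. *Slot* $j$ of arm $k$ consists of the increments of $(Y,Z,S)$ between the cutoffs $t_{j-1}$ and $t_j$. The action $(k,t_l)$ observes slots $1,\dots,l$.

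For $a=(k,t_l)\in G$, let $h_n(a)$ be the number of observations of slot $l$ before trial $n$. Let $q$ be the largest power of two not exceeding $h_n(a)$. Average the first $q$ observations of each slot $j\le l$, and add the averages over $j$ to obtain $(\hat y,\hat z,\hat\mu)$. Define
$$\hat\Phi_n(a,\lambda)=\frac{\hat z+\lambda\hat y}{\max\{\hat\mu,m_G/4\}}-\lambda(\alpha+\delta),\qquad\beta_n(a)=\eta\max\Big\{1,\Big(\frac{n_G}{h_n(a)}\Big)^{3/4}\Big\}.$$

**Algorithm 1** Online policy $\pi^{\rm on}$

Run the pilot. Run each $(k,d)$ another $n_0$ times and set the queue to $0$. Then repeat the following *main phase* until time runs out.

1. Set $\lambda_n=Q_n/V$ and $U_n(a)=\hat\Phi_n(a,\lambda_n)+2\beta_n(a)$.
2. Let the *leader* $b_n$ maximize $U_n$ over retained actions, and let $G_n$ be its group.
3. Draw an independent $\omega_n$ with $\mathbb P(\omega_n\ge x)=x^{-2}$ for $x\ge1$. Call $a\in G_n$ *eligible* if
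$$U_n(a)-3\beta_n(a)\ge U_n(b_n)-\omega_n\beta_n(b_n).$$
4. Among $b_n$ and the eligible actions, play the one with the latest cutoff.
5. Set $Q_{n+1}=\min\{\Lambda V,\ [Q_n+(\alpha+\delta)S_n-Y_n]^+\}$.

**Intuition in $\pi^{\rm on}$.** A purely optimistic rule could creep upward through the cutoffs and pay to explore each one. Steps 3 and 4 occasionally jump ahead and sample all plausible cutoffs at once. The expected price of a jump is comparable to the leader's confidence radius.

Theorems 1 and 2 assume that, for a sufficiently large absolute constant $C_0$,
$$T\ge C_0K\left(d^8\log^2T+d^3/\epsilon^2\right).\tag{2}$$

**Theorem 1.** There are absolute constants $C_0,C_1,C$ such that, under Assumption 1 and (2),
$$\mathrm{Vio}^{\pi^{\rm on}}(T)\le0,\qquad\mathrm{Regret}^{\pi^{\rm on}}(T)\le\frac C\epsilon\sqrt{\kappa KT}.$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $\mathcal T$, $K\ge4$ and $\epsilon\le1/20$, there is a target $\alpha$ such that, under (2), every policy with $\mathrm{Vio}^\pi(T)\le0$ on all instances satisfying Assumption 1 has
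$$\mathrm{Regret}^\pi(T)\ge\frac c\epsilon\sqrt{\kappa KT}$$
on one of those instances.

For one deadline, the minimax regret is thus $\Theta(\sqrt{dKT}/\epsilon)$. The term $d^2\sqrt{KT\log T}$ in [1, Theorem 2] displays no $\epsilon$. However, that theorem assumes $\sqrt{\log T}=\Omega(d/\epsilon)$ once its exploration constant $\beta_0$ is fixed. Throughout that range our bound is smaller by a factor $\Omega(d^{5/2})$, and the factor diverges as $T$ grows.

**Remark 1.** The rate is a worst case over distributions and targets $\alpha$. We do not claim that the threshold (2) is sharp.

## V. Choice of interruption times

Enlarging $\mathcal T$ can only raise $\mathrm{OPT}(T)$. It can nevertheless reduce the regret against this stronger benchmark. Let $f_{-1}=f_0=0$ and $f_i=1+f_{i-1}+f_{i-2}$. Then $f_L=F_{L+2}-1$, which takes the values $1,2,4,7,12,\dots$

**Theorem 3.**

(a) With absent terms read as zero, $\kappa\le g_1+g_2/g_1+\max_{i\ge3}g_i/(g_{i-1}g_{i-2})$.

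(b) Let $x=d^{1/f_L}$. Every set of $L$ interruption times ending at $d$ has $\kappa\ge x/7$. If $x\ge2$, the choice $t_i=x^{f_i}$ has $\kappa\le6x$.

For example, $\mathcal T=\{1,2,\dots,d\}$ has $\kappa\le3$. Its minimax regret is $\Theta(\sqrt{KT}/\epsilon)$, whereas the reduction in [1, Section V] gives $O(d^{5/2}\sqrt{KT\log T})$.

Since $f_{L+1}\le2f_L$, the largest $L$ with $x\ge2$ has $x<4$. Hence $O(\log\log d)$ well-placed times already achieve the rate $\sqrt{KT}/\epsilon$.

## VI. Analysis

### A. Preliminary technical lemmas

The five lemmas below are proved in the Appendix. Their implied constants do not depend on $C_1$, provided $C_0\ge C_1^2$.

**Lemma 1 (Pilot).** With probability at least $1-1/T$, all of the following hold.

- (i) $\delta\le\epsilon\bar c/4$, $\ \lambda^*\le\Lambda/2$, $\ \Lambda\le2^{11}/\epsilon$, and $\bar r+\Lambda\bar c\lesssim\tilde r/\epsilon$.
- (ii) For every $\lambda\ge0$, every maximizer of $\Phi(\cdot,\lambda)$ is retained.
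- (iii) Every $a\in G$ has $m_G/4\le\mu_a\le8m_G$ and $\tilde r^2s_a\lesssim\min\{w_G,\kappa\mu_a\}$.
- (iv) $\sum_Gm_Gn_G\lesssim T$.

Lemmas 2–5 are conditional on a pilot outcome with these properties, and $n$ ranges over main-phase trials. We use the time-weighted sum
$$\langle x_n\rangle=E\sum_n\mu_{a_n}x_n .$$

**Lemma 2 (Confidence bounds).** There are integer random variables $\zeta_G\ge1$ with $\|\zeta_G\|_{14}\lesssim1$ such that, for all $n$, $a\in G$ and $\lambda\in[0,\Lambda]$,
$$|\hat\Phi_n(a,\lambda)-\Phi(a,\lambda)|\le\beta_n(a)+\eta\zeta_G\,\mathbf I\{h_n(a)<\zeta_Gn_G\}.$$

Put $\varphi(\lambda)=D(\lambda)-D^*$ and $\ell(a,\lambda)=D^*-\Phi(a,\lambda)$. Let $[\lambda_-,\lambda_+]=\{\lambda\in[0,\Lambda]:\varphi(\lambda)\le\eta\}$, and define
$$\Psi_n(a)=\max\{\ell(a,\lambda_-),\ \ell(a,\lambda_+),\ \ell(a,\lambda_n),\ \varphi(\lambda_n)\}\ge0.$$
This measures how far the pair $(a,\lambda_n)$ is from optimal.

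**Lemma 3 (Optimism).** There is a random variable $\zeta^*\ge0$ with $\|\zeta^*\|_2\lesssim1$ such that $U_n(b_n)\ge D^*+\varphi(\lambda_n)/4-\eta\zeta^*$ for all $n$.

**Lemma 4 (Counting).** Fix a group $G$ and numbers $M>0$ and $H\ge\beta\ge\eta$. Let $\mathcal N_G(M,\beta,H)$ count the trials $n$ such that $G_n=G$, $\beta_n(b_n)\ge\beta$, and some $a\in G$ has $h_n(a)<M$ and $\Psi_n(a)\le H$. Then
$$\big\|\mathcal N_G(M,\beta,H)\,\mathbf I\{\eta\zeta_G\le H\}\big\|_2\lesssim M(H/\beta)^2\log(2H/\eta).$$

**Lemma 5 (Lyapunov drift).** For every $\lambda\in[0,\Lambda]$, $\ \langle\ell(a_n,\lambda)-\ell(a_n,\lambda_n)\rangle\lesssim\eta T$.

### B. Proof of Theorem 1

Condition on a pilot outcome as in Lemma 1. The main phase starts by time $T_1=2Kn_0d$, so $T-T_1\le\langle1\rangle\le T+d$. By (2),
$$T_1+2\le2^{-11}\sqrt{KT}\le\eta T/\Lambda.\tag{3}$$
Define the exploration cost
$$J_n=(\omega_n+3)\beta_n(b_n)+J_n',\qquad J_n'=\eta\zeta_{G_n}\mathbf I\{h_n(a_n)<\zeta_{G_n}n_{G_n}\}.$$
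We will bound $\Psi$ in terms of $J$, and then $J$ by a small multiple of $\Psi$.

**Step 1: bounding $\Psi$ by $J$.** The played action is the leader or is eligible. In both cases Lemma 2 gives $\Phi(a_n,\lambda_n)\ge U_n(b_n)-J_n$. By Lemma 3,
$$\ell(a_n,\lambda_n)+\varphi(\lambda_n)/4\le J_n+\eta\zeta^*.\tag{4}$$
The martingale $\sum_n(S_n-\mu_{a_n})$ has second moment at most $d(T+d)$, so $\|\sum_n\mu_{a_n}\|_2\lesssim T$. The Cauchy–Schwarz inequality then gives $\langle\zeta^*\rangle\lesssim T$ and $\langle J_n\rangle<\infty$. Combining (4) with Lemma 5, for every $\lambda\in[0,\Lambda]$,
$$\langle\ell(a_n,\lambda)+\varphi(\lambda_n)/4\rangle\le\langle J_n\rangle+O(\eta T).\tag{5}$$
Since $\ell(a,\lambda_\pm)\ge-\eta$, inequality (4) also implies
$$\Psi_n(a_n)\le J_n+\eta\zeta^*+2\sum_\pm\big[\ell(a_n,\lambda_\pm)+\eta+\varphi(\lambda_n)/4\big].$$
Applying (5) at $\lambda_-$ and $\lambda_+$ yields
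$$\langle\Psi_n(a_n)\rangle\le5\langle J_n\rangle+O(\eta T).\tag{6}$$

**Step 2: bounding $J$ by $\Psi$.** Let $A=2000$ and $B_n=\beta_n(b_n)$. Then
$$B_n\le\eta+\Psi_n(b_n)/A+B_n\mathbf I\{B_n>\eta,\ \Psi_n(b_n)\le AB_n\},\tag{7}$$
$$J_n'\le\Psi_n(a_n)/A+J_n'\,\mathbf I\{\Psi_n(a_n)\le AJ_n'\}.\tag{8}$$
We sum the last terms of (7) and (8) over the trials with $G_n=G$. To do so, we split according to the value $\zeta_G=i$, noting that $\mathbb P(\zeta_G=i)^{1/2}\lesssim i^{-7}$.

Consider a trial contributing to (7) with $B_n\in(2^j\eta,2^{j+1}\eta]$, $j\ge0$. It has $h_n(b_n)<2^{-4j/3}n_G$, so it is counted by $\mathcal N_G(2^{-4j/3}n_G,\,2^j\eta,\,2^{j+1}Ai\eta)$. By Lemma 4 and Cauchy–Schwarz, the expected total is
$$\lesssim\eta n_G\sum_{i\ge1}\sum_{j\ge0}i^{-7}\,2^{-j/3}\,i^2(j+i)\lesssim\eta n_G.$$
A trial contributing to (8) contributes $i\eta$ and is counted by $\mathcal N_G(in_G,\eta,Ai\eta)$. The expected total is $\lesssim\eta n_G\sum_ii^{-7}i^5\lesssim\eta n_G$. By Lemma 1(iv), weighting both totals by $m_G$ and summing over groups gives $O(\eta T)$.

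Next, $E\omega_n=2$ and $\mu_{a_n}\le8m_{G_n}$, so
$$\langle(\omega_n+3)B_n\rangle\le40\,E\sum_nm_{G_n}B_n.$$
An action in $G_n$ with a later cutoff than $b_n$ has radius at least $B_n$. It can therefore be eligible only if $\omega_n\ge3$. Hence $a_n=b_n$ with conditional probability at least $8/9$, and
$$E\sum_nm_{G_n}\Psi_n(b_n)\le\tfrac92\langle\Psi_n(a_n)\rangle.$$
Together with (7) and (8), these bounds give
$$\langle J_n\rangle\le\frac{181}A\langle\Psi_n(a_n)\rangle+O(\eta T).$$
Since $5\cdot181/A<1/2$, inequality (6) now implies $\langle J_n\rangle\lesssim\eta T$. By (5), there is an absolute constant $C_2$, independent of $C_1$, such that
$$\langle\ell(a_n,\lambda)\rangle\le C_2\eta T\qquad\text{for all }\lambda\in[0,\Lambda].\tag{9}$$

**Step 3: regret and violation.** Take $C_1=2C_2+1$. At $\lambda=0$, inequality (9) gives $\langle r_{a_n}\rangle\ge D^*(T-T_1)-C_2\eta T$. By Proposition 1 and (3), the conditional regret is at most
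$$T_1+d+\Lambda(\delta T+d)+C_2\eta T\lesssim\eta T.$$

For the constraint, note that $\ell(a,\Lambda)-\ell(a,\lambda^*)=(\Lambda-\lambda^*)(\alpha+\delta-c_a)$ and $\ell(a,\lambda^*)\ge0$. So (9) at $\lambda=\Lambda$, together with (3), gives
$$\langle c_{a_n}\rangle\ge(\alpha+\delta)(T-T_1)-\frac{2C_2\eta T}\Lambda\ge\alpha T+\frac{\eta T}\Lambda-T_1\ge\alpha T+2.$$

Finally, remove the conditioning. A failed pilot adds at most $(T+d)/T$ to the regret. The expected number of completions is at least $(1-1/T)(\alpha T+2)\ge\alpha T$. Since $\eta T=\sqrt{\kappa KT}/\epsilon$, the theorem follows. ∎

### C. Proof of Theorem 2

**Step 1: a law on which all cutoffs tie.** Let $o_1=1$ and $o_i=\min\{g_i,1/L\}$ for $i\ge2$, so $\sum_io_i\le2$. For $0<\theta\le1/4$, define a law $P_\theta$ as follows. Given $X>t_{i-1}$, let $X=t_{i-1}+o_i$ with probability
$$p_i=\frac{\theta g_i}{1+\theta(g_i-o_i)},$$
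and let $X>t_i$ otherwise. Put the remaining mass at $d+1$. Then $X\ge1$ and
$$\frac{1-\theta o_i}{1+\theta g_i}\le1-p_i\le\frac1{1+\theta g_i}.\tag{10}$$

Let $W_i=\mathbf I\{X\le t_i\}-\theta\min\{X,t_i\}$ and $\mu_i=E\min\{X,t_i\}$. Given $X>t_{i-1}$, the increment $W_i-W_{i-1}$ equals $1-\theta o_i$ with probability $p_i$ and $-\theta g_i$ otherwise. Its mean is $0$ and its variance is $\theta g_i(1-\theta o_i)$. Thus $(W_i)$ is a martingale for the observations at successive cutoffs, and every cutoff has completion rate $\theta$.

Fix $\theta=\theta^*/4$, where $\theta^*$ attains the maximum in (1). Since $(\theta^*)^2d\ge\kappa\ge1$, we have $\theta d\ge1/4$. Let $v=\max_iE[W_i^2]/\mu_i$. Using (10), $\prod_i(1-\theta o_i)\ge1/2$ and $\mu_L\le1/\theta$, we get
$$v\ge\frac{\theta^2}2\sum_ig_i\Pi_{i-1}(\theta)\ge\frac\kappa{32}.$$
We also have $v\le\theta+\theta^2d\le5\theta^2d$ and $\mathbb P(X\le d)\ge1-(1+\theta d)^{-1}\ge1/5$.

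**Step 2: a perturbation.** Let $T'=T+d$ and $\rho=\frac1{20}\sqrt{(K-1)/(vT')}$. By (2), $\rho|W_i|\le\rho d\le1/2$. Define $dP'=(1+\rho W_L)\,dP_\theta$.

The observation at cutoff $t_i$ has likelihood ratio $1+\rho W_i$. Its divergence is therefore
$$-E\log(1+\rho W_i)\le\rho^2E[W_i^2]\le\rho^2v\mu_i.\tag{11}$$
Under $P'$, the mean of $W_i$ is $\rho E[W_i^2]$, and the mean duration lies in $[\mu_i/2,3\mu_i/2]$. So the best completion rate under $P'$ is $\theta+\Delta$, where $\frac23\rho v\le\Delta\le2\rho v$.

**Step 3: the instances.** Let $\gamma=5\epsilon\theta$ and $\alpha=\theta-\gamma$. Since $\Delta\lesssim\theta\sqrt{Kd/T}$, condition (2) gives $\Delta\le\gamma/10$.

In instance $0$, arm $K$ has reward $1$ and law $P_{\theta-2\gamma}$. All other arms have reward $0$ and law $P_\theta$. Instance $k\in[K-1]$ changes the law of arm $k$ to $P'$. Every instance keeps an arm with law $P_\theta$. At cutoff $d$ that arm has $y-\alpha\mu=5\epsilon y\ge\epsilon$, so Assumption 1 holds.

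Let $\tau_k\le T'$ be the time spent on arm $k$. Choose $k<K$ with $E_0\tau_k\le T'/(K-1)$. By the chain rule and (11), the divergence between the histories under instances $0$ and $k$ is at most $\rho^2vE_0\tau_k\le1/400$. Pinsker's inequality gives
$$E_k\tau_k\le T'/3+T'/\sqrt{800}\le0.4\,T.$$

Zero violation on instance $k$ requires $\alpha T\le\theta T'+\Delta E_k\tau_k-2\gamma E_k\tau_K$. The policy's reward is therefore
$$(\theta-2\gamma)E_k\tau_K\le(\theta-2\gamma)\Big(\frac T2+\frac{d+0.4\Delta T}{2\gamma}\Big).$$

An informed policy can instead toss one coin at the start. With probability
$$p=\frac{\gamma+\Delta}{2\gamma+\Delta}\ge\frac12+\frac{0.47\Delta}{2\gamma}$$
it always uses arm $K$. Otherwise it always uses the best cutoff of arm $k$. This policy is feasible, because $p(\theta-2\gamma)+(1-p)(\theta+\Delta)=\alpha$. It earns at least $(\theta-2\gamma)pT$. Hence
$$\mathrm{Regret}^\pi(T)\ge\frac{\theta-2\gamma}{2\gamma}\,(0.07\Delta T-d).$$
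The first factor is at least $1/(20\epsilon)$. Also $\Delta T\gtrsim\sqrt{\kappa KT}$, which dominates $d$ by (2). ∎

### D. Proof of Theorem 3

(a) The first two terms in (1) are at most $g_1$ and $g_2/g_1$. For $i\ge3$,
$$\theta^2g_i\Pi_{i-1}\le\frac{\theta g_i}{g_{i-1}}\Pi_{i-2}=\frac{g_i}{g_{i-1}g_{i-2}}(\Pi_{i-3}-\Pi_{i-2}).$$
The differences on the right sum to at most $1$.

(b) Let $u_i=\max\{t_i,1\}$. For $i\ge2$, take $\theta=1/u_{i-2}$. Then $\Pi_{i-2}\ge e^{-\theta t_{i-2}}\ge1/e$ and $1+\theta g_{i-1}\le2\theta u_{i-1}$. The $i$-th term of (1) gives $g_i\le2e\kappa u_{i-1}u_{i-2}$, and so $u_i\le7\kappa u_{i-1}u_{i-2}$. Starting from $u_0=1$ and $u_1\le\kappa$, induction yields $d\le(7\kappa)^{f_L}$.

For $t_i=x^{f_i}$ with $x\ge2$, we have $g_i\ge t_i/2$. Part (a) then gives $\kappa\le x+x+4x$. ∎

## Appendix

### A. Proof of Lemma 1

Fix an arm. Each of $S$, $S^2$, $Y+S/d$ and $Z+S/d$ is nondecreasing in the cutoff and is bounded by $2d^2$ times its smallest mean. For each of these four variables, split $\mathcal T$ into at most $4d$ classes according to $\lfloor\log_2(\text{mean})\rfloor$.

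Consider two events for each class. At its first cutoff, the empirical mean is at least half the true mean. At its last cutoff, the empirical mean is at most twice the true mean. By Chernoff's bound, each event fails with probability at most $e^{-n_0/(16d^2)}\le T^{-2}$. The total failure probability is at most $32Kd/T^2\le1/T$.

When all these events hold, monotonicity puts every empirical mean within a factor $4$ of the truth. Hence $\tilde r$ and $\tilde c$ are within a factor $16$ of $\bar r$ and $\bar c$.

Since $1/d\le\tilde r\le\tilde c$, condition (2) gives
$$\delta\le2^{-7}C_1d\,\bar c\sqrt{dK/T}\le\epsilon\bar c/4.$$
The rest of (i) follows from Proposition 1 and the definition of $\Lambda$. Claim (ii) follows from Proposition 2, because $16^2\cdot4\cdot6\cdot4\le2^{15}$. Claim (iii) is immediate.

For (iv), note that under any law the ratio $E[S^2]/(E S)^2$ is nondecreasing in the cutoff $t$. Indeed, its logarithm has right derivative
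$$2\,\mathbb P(X>t)\Big(\frac t{E[S^2]}-\frac1{ES}\Big)\ge0.$$
Apply this to the empirical law of an arm, and let $a^\circ$ be the arm's retained action with the latest cutoff. Every retained $a$ of that arm then has $\tilde r^2\tilde s_a\le2^{15}\kappa\tilde\mu_a^2/\tilde\mu_{a^\circ}$. Thus
$$w_G/m_G\le1/m_G+2^{17}\kappa\,m_G/\tilde\mu_{a^\circ}.$$
The values $m_G$ for this arm are distinct powers of two in $[1/4,\tilde\mu_{a^\circ}]$, so these bounds sum to $O(\kappa)$. Finally, $m_Gn_G=(w_G/m_G)\,T/(\kappa K)$. ∎

### B. Proof of Lemma 2

We use Freedman's inequality [13]. If a martingale $M$ starting at $0$ has increments bounded by $B$ and predictable quadratic variation at most $v$, then $\mathbb P(|M|\ge x)\le2\exp(-x^2/(2v+2Bx))$. Integrating the tail gives $\|M\|_{84}\lesssim\sqrt v+B$. We combine this with the classical method of chaining with brackets.

Fix a group $G$ with latest action $a^\circ=(k,t_l)$, and a power of two $q>n_0/2$. Note that $q\ge d^3$. Let $\chi_n(j)\ge0$, $j\le l$, be the slot increments of arm $k$'s task at a post-pilot trial $n$, for one of the variables $Y$, $Z$ or $S/\sqrt{s_{a^\circ}}$. Their total $|\chi_n|$ satisfies $E|\chi_n|^2\le1$ and $|\chi_n|\le q^{1/3}$.

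Let $O_n$ be the set of slots $j\le l$ of arm $k$ that trial $n$ observes and that have fewer than $q$ earlier observations. This set is determined before $\chi_n$ is drawn. Each slot belongs to at most $q$ of these sets.

Starting from $0$, lay out consecutive intervals $I_j\subseteq[0,2]$ of lengths $E[(1+|\chi|)\chi(j)]$. Slots of length zero have $\chi(j)=0$ almost surely and can be ignored. Define
$$M(x)=\sum_n\sum_{j\in O_n}\frac{|I_j\cap[0,x]|}{|I_j|}\big(\chi_n(j)-E\chi(j)\big).$$
The error of any $q$-sample estimate of this variable's mean, for an action in $G$, equals $M(x)/q$ for some $x$.

For $x<x'$, let $u_n\in[0,|\chi_n|]$ be the uncentered contribution of trial $n$ to $M(x')-M(x)$. Then
$$\sum_nE[u_n+u_n^2\mid\text{past},O_n]\le\sum_n\sum_{j\in O_n}|I_j\cap[x,x']|\le q(x'-x).$$
Consequently $M(x)+qx$ is nondecreasing, and
$$\|M(x')-M(x)\|_{84}\lesssim\sqrt{q(x'-x)}+q^{1/3}.$$

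Divide $[0,2]$ into $2^{i_0}\in[\sqrt q,2\sqrt q)$ equal parts. By monotonicity, $\sup|M|$ exceeds its maximum on this grid by at most $2\sqrt q$. Each grid value is a sum of at most one dyadic increment from each level $i\le i_0$, and level $i$ has $2^i$ increments. Therefore
$$\big\|\sup|M|\big\|_{84}\lesssim\sqrt q+\sum_{i=0}^{i_0}2^{i/84}\big(\sqrt{q2^{-i}}+q^{1/3}\big)\lesssim\sqrt q.\tag{12}$$

Since $\mu_a\ge m_G/4$,
$$|\hat\Phi_n-\Phi|\le\frac4{m_G}\Big(|\hat z-z_a|+\Lambda|\hat y-y_a|+(\bar r+\Lambda\bar c)|\hat\mu-\mu_a|\Big).$$
Let $\mathrm{err}_q$ be the supremum of the left side over $\lambda\in[0,\Lambda]$ and all $q$-sample estimates in $G$, or $0$ if there are none. By (12) and Lemma 1,
$$\|\mathrm{err}_q\|_{84}\lesssim\frac{\sqrt{w_G/q}}{\epsilon m_G}=\eta\sqrt{n_G/q}.$$

Put $\psi(u)=\max\{u^{5/8},u^{1/4}\}$ and $\xi=1+2\sup_q\mathrm{err}_q/(\eta\psi(n_G/q))$. The ratios $\sqrt u/\psi(u)$ have a bounded sum along any dyadic sequence, so $\|\xi\|_{84}\lesssim1$.

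With $u=n_G/h_n(a)$, the error is at most $\eta\xi\psi(u)$. This is at most $\beta_n(a)$ if $u\le\xi^{-4}$ or $u\ge\xi^8$. In the remaining case it is at most $\eta\xi^6$, and $h_n(a)<\xi^4n_G$. Take $\zeta_G=\lceil\xi^6\rceil$. ∎

### C. Proof of Lemma 3

Partition each of $[0,\lambda^*)$ and $[\lambda^*,\Lambda]$ into *cells*. The cell of rank $0$ is $\{\varphi\le\eta\}$, and the cell of rank $i\ge1$ is $\{2^{i-1}\eta<\varphi\le2^i\eta\}$. By convexity, cells are intervals.

Let $I$ be a nonempty cell of rank $i$. Start at its endpoint nearest $\lambda^*$, and take the linear piece of $D$ that leads away from $\lambda^*$. Let $a_I$ be an action defining that piece. It is retained by Lemma 1(ii). Write $\zeta_I$ for the variable $\zeta_G$ of its group.

The piece does not decrease in the outward direction. Hence $\Phi(a_I,\lambda)+\eta\ge D^*+2^{i-1}\eta$ on $I$, including when $i=0$. If $\lambda_n\in I$, Lemma 2 gives
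$$U_n(b_n)\ge U_n(a_I)\ge D^*+2^{i-1}\eta-\eta\zeta_I\ge D^*+\varphi(\lambda_n)/4-\eta(\zeta_I-2^{i-2}).$$
Now $\zeta_I-2^{i-2}\le2^{-i}\zeta_I^2$, and there are at most two cells of each rank. So $\zeta^*=\sum_I2^{-\mathrm{rank}(I)}\zeta_I^2$ has the required properties. ∎

### D. Proof of Lemma 4

Since $h_n\ge1$, we may assume $M>1$. Call a trial *wide* if $\omega_n\ge24H/\beta$. Suppose $\eta\zeta_G\le H$. Let $n<n'$ be counted trials whose multipliers lie in the same cell of Appendix C, and let $a$ be the action that makes $n'$ counted. We claim that if $n$ is wide, then $a$ is eligible at trial $n$.

We first show that $\ell(a,\lambda_n)\le2H$. The affine function $\ell(a,\cdot)$ is at most $H$ on $[\lambda_-,\lambda_+]$, which settles cells of rank $0$. In any other cell, write $\lambda_n-\lambda^*=x(\lambda_{n'}-\lambda^*)$ with $x>0$. Convexity and $\varphi(\lambda_n)<2\varphi(\lambda_{n'})$ imply $x<2$. Since $0\le\ell(a,\lambda^*)\le H$,
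$$\ell(a,\lambda_n)=(1-x)\ell(a,\lambda^*)+x\,\ell(a,\lambda_{n'})\le2H.$$

Let $B=\beta_n(b_n)\ge\beta$. Because $n$ is counted, $\varphi(\lambda_n)\le H$. Lemma 2 gives
$$U_n(b_n)\le D^*+2H+3B,\qquad U_n(a)\ge D^*-3H+\beta_n(a).$$
So the two nonnegative numbers $U_n(b_n)-U_n(a)$ and $\beta_n(a)$ sum to at most $5H+3B$. For a wide trial,
$$U_n(b_n)-U_n(a)+3\beta_n(a)\le15H+9B\le\omega_nB,$$
which proves the claim.

Every earlier wide counted trial in the cell therefore contributes to $h_{n'}(a)<M$. Hence the cell has no counted trial after its $\lceil M\rceil$-th wide one.

Whether a trial is counted, and its cell, are determined before $\omega_n$ is drawn. The draws at the counted trials of a cell, extended by fresh independent draws, are thus i.i.d. The waiting time for $\lceil M\rceil$ wide draws is a sum of $\lceil M\rceil$ geometric variables. Its $L^2$ norm is at most $\sqrt2\lceil M\rceil(24H/\beta)^2$. Only $O(\log(2H/\eta))$ cells meet $\{\varphi\le H\}$, and summing over them finishes the proof. ∎

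### E. Proof of Lemma 5

Let $\Gamma_n=Y_n-(\alpha+\delta)S_n$. The multiplier $\lambda_{n+1}$ is the projection of $\lambda_n-\Gamma_n/V$ onto $[0,\Lambda]$. Summing the drift of $(\lambda_n-\lambda)^2$ gives
$$\sum_n(\lambda_n-\lambda)\Gamma_n\le\frac{V\Lambda^2}2+\frac1{2V}\sum_n\Gamma_n^2.$$
The expectation of the left side is the quantity to be bounded, and $V\Lambda^2=\eta T$. By Lemma 1,
$$\frac{E[\Gamma_n^2\mid\text{past},a_n]}V\le\frac{\Lambda^2(1+\bar c^2s_{a_n})}{\eta T}\lesssim\frac{\kappa\mu_{a_n}}{\epsilon^2\eta T}=\frac{\eta\mu_{a_n}}K.$$
Sum over $n$ and use $\langle1\rangle\le T+d$. ∎
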